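# Faster Exact Restoration of Multicolor Images with Planar Neighborhoods

Claude

*Autonomous unpublished manuscript*

Keywords: Bayesian image restoration; Potts model; planar separators; exact algorithms

## Abstract

*We study exact maximum* a posteriori *(MAP) restoration of an image with $m$ pixels and $k$ colors, under arbitrary independent noise and a generalized Potts prior with nonnegative coefficients. For planar neighborhood systems, dynamic programming solves this problem in time $k^{O(\sqrt m)}$. We reduce the time to $2^{O(\sqrt{m\log k})}(mk)^{O(1)}$. On the rectangular four-neighbor grid we remove the image size from the exponent: given a bound $d$ on the number of discontinuities of some MAP estimate, a MAP estimate can be found in time $2^{O(\sqrt{d\log k})}(mk)^{O(1)}$. Under the Exponential Time Hypothesis, both exponents are optimal up to a constant factor, even for the homogeneous Potts model on square images. The planar algorithm extends to truncated site interactions, with an exponent that also depends on the width of the truncation.*

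# 1 Introduction

Bayesian image restoration leads to the minimization of an energy function over all assignments of $k$ labels to $m$ pixels. For two labels, Greig *et al.* (1989) solved the problem with one minimum cut. Boykov *et al.* (1998) treated any number of labels and arbitrary independent noise. They showed that linear site interactions still need only one minimum cut, a result that Ishikawa (2003) extended to convex interactions. For the generalized Potts model, their Theorem 1 obtains the exact MAP estimate from a minimum multiway cut. That problem is NP-hard, so the theorem leaves open how much time exact restoration requires.

Much of the later work concerns approximation. Boykov *et al.* (2001) and Kleinberg and Tardos (2002) approximate the Potts energy within a factor of two. Fox-Epstein *et al.* (2015) give an approximation scheme for a maximization form of MAP estimation on planar graphs.

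There are fast exact algorithms for planar multiway cut, due to Dahlhaus *et al.* (1994), Klein and Marx (2012) and Pilipczuk *et al.* (2018). They do not apply here, because joining the pixels to the label terminals destroys planarity. The best exact bounds that we know of come from three general methods. Up to polynomial factors, they are as follows.

- Dynamic programming over planar separators (Lipton and Tarjan, 1980) takes time $2^{O(\sqrt m\,\log k)}$. For unrestricted pairwise interactions on a grid this is optimal under the Exponential Time Hypothesis (ETH); see Marx and Sidiropoulos (2014).
- Dynamic programming over sets of pixels takes time $3^m$, or $2^m$ for small integer costs (Björklund *et al.*, 2007).
- Suppose that a MAP estimate has at most $d$ discontinuities. Combining the contraction decomposition of Klein (2008) with guessing, in the manner of Tazari (2012), gives time $2^{O(\sqrt{d\,\log k\,\log (mk)})}$ on planar graphs.

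We obtain the exponent $O(\sqrt{d\log k})$ on the four-neighbor grid when $d$ is given (Theorem 1). We obtain $O(\sqrt{m\log k})$ for every planar neighborhood system, with no assumption on the estimate (Theorem 2). Under ETH neither can be improved by more than a constant factor (Theorem 3). The Potts coefficients must be nonnegative, and nonplanar systems such as the eight-neighbor grid are not covered.

The usual dynamic program pays $\log k$ bits for every pixel of a separator. We let the separator depend on the unknown estimate. Where it runs along a discontinuity it needs no label, and where it stays inside one region it needs a single label. A longer separator can therefore have a shorter description.

Several ingredients are borrowed. Searching over separators of an unknown solution goes back to Hwang *et al.* (1993); see also Marx and Pilipczuk (2015). Explicit variables for discontinuities are the line process of Geman and Geman (1984). Separators bounded by a Euclidean norm of costs appear in Gazit and Miller (1990) and Djidjev (2000). The main new step is Lemma 4, which bounds the size of the separators and the number of labels they need at the same time.

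Section 2 fixes the notation. Section 3 treats the generalized Potts model on the grid, and section 4 treats truncated interactions and general planar neighborhoods. The lower bounds are proved in section 5.

# 2 Bayesian image restoration

Let $\mathcal P$ be a set of $m$ pixels and $\mathcal L$ a set of $k\ge2$ labels. The neighborhood system is a graph $G=\langle\mathcal P,\mathcal E_{\mathcal N}\rangle$. If the intensity $i_p$ is observed at $p$ with likelihood $g(i_p,l)$ under the label $l$, we put $D_p(l)=-\ln g(i_p,l)$. With independent noise and a pairwise Markov prior, a MAP estimate is a configuration $f\in\mathcal L^m$ minimizing

$$E(f)=\sum_{p\in\mathcal P}D_p(f_p)+\sum_{e=\{p,q\}\in\mathcal E_{\mathcal N}}V_e(f_p,f_q).\tag{1}$$

The functions $D_p$ are arbitrary, and costs may be real or $+\infty$. Our algorithms only add and compare costs, and we count each such operation as one step. We write $\log$ for the binary logarithm.

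Let $1\le\tau\le k$. We call the interactions *$\tau$-truncated* if each edge $e$ comes with a cap $\theta_e$ and a set $X_e$ of label pairs such that

- $V_e\le\theta_e$ everywhere, with equality outside $X_e$; and
- once the label of either endpoint is fixed, at most $\tau$ pairs of $X_e$ remain.

An edge $e=\{p,q\}$ is a *discontinuity* of $f$ if $(f_p,f_q)\notin X_e$.

In the *generalized Potts model*, $V_e$ is zero for equal labels and $2u_{\{p,q\}}\ge0$ otherwise. We take $X_e$ to be the set of equal pairs, so that $\tau=1$. A discontinuity is then any pair of neighbors with different labels, even if its coefficient is zero.

A vertex set is called connected if it induces a connected subgraph. We write $N(K)$ for the set of vertices outside $K$ that have a neighbor in $K$. A *tree decomposition* of a graph is a tree whose nodes carry vertex sets, called bags. Each edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. We use the following standard fact, which is the construction behind the treewidth bound for planar graphs of small radius (Robertson and Seymour, 1984; Eppstein, 1999).

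**Fact A** *A planar graph with a rooted spanning tree has a tree decomposition in which every bag is the union of one, two or three tree paths starting at the root.*

# 3 The generalized Potts model

We first restate (1) with explicit variables for the discontinuities. We then show that every solution has a tree decomposition whose bags have short descriptions, and we search over all such bags. These steps are carried out for any $\tau$, since section 4 uses them again. The last step is specific to the Potts model on the grid and removes $m$ from the exponent.

## 3.1 Line process formulation

A *mesh* is a connected plane graph of maximum degree at most 9 in which the boundary of every bounded face is a cycle of length 3 or 4. A rectangular four-neighbor grid is a mesh.

Given a mesh $G$, define a graph $\Gamma$ with one vertex for each pixel, each edge and each bounded face of $G$. Two vertices are adjacent when the corresponding objects are incident. Then $\Gamma$ is a connected plane graph with $n=O(m)$ vertices and maximum degree at most 18. All its bounded faces are triangles.

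Each vertex of $\Gamma$ takes a *state*, which has a cost.

- A pixel $p$ takes a label $l$, at cost $D_p(l)$.
- An edge $e$ either takes a pair $(l,l')\in X_e$, at cost $V_e(l,l')$, or is *blank*, at cost $\theta_e$.
- A face either takes a labeling of its pixels with no discontinuity on its boundary, or is blank. Both choices cost zero.

States that are not blank are *ordinary*. An assignment of states to some or all vertices is *consistent* if the ordinary states of adjacent vertices agree on their common pixels. Its cost is the sum of the costs of its states.

**Lemma 1** *Let $G$ be a mesh with $\tau$-truncated interactions.*

*(a) The pixel labels of a complete consistent assignment form a configuration whose energy is at most the cost of the assignment.*

*(b) A configuration $f$ with at most $d$ discontinuities extends to a complete consistent assignment of cost $E(f)$ with at most $3d$ blanks.*

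*(c) Each vertex has at most $k\tau^3$ ordinary states. At most $\tau^3$ of them are consistent with a given ordinary state of a neighbor.*

PROOF: Part (a) follows from $V_e\le\theta_e$. For (b), make each discontinuity blank, together with the at most two bounded faces incident to it. Give all other vertices the states prescribed by $f$. For (c), adjacent vertices share a pixel. Once the label of one pixel of an edge or face is known, each of the at most three other pixels has in turn at most $\tau$ possible labels. ■

## 3.2 Separators that need few labels

Call a graph *simply connected* if it is connected and every cycle is a sum of triangles modulo 2. The graph $\Gamma$ is simply connected, since a cycle is the sum of the faces inside it.

The property is preserved when connected sets are contracted and loops and parallel copies of edges are discarded. Indeed, every cycle of the contracted graph lifts to a cycle, and every triangle maps to a triangle or to zero. The property also passes to the blocks of a graph, that is, to its maximal connected subgraphs without a cut vertex. This is because blocks are edge-disjoint and each triangle lies in one of them.

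The next lemma is known; we follow the argument of Timár (2013).

**Lemma 2** *If the vertices of a simply connected graph are partitioned into nonempty connected sets $A$ and $B$, then $N(B)$ is connected.*

PROOF: Suppose that $N(B)$ splits into nonempty sets $U_1,U_2$ with no edge between them. Let $F$ be the set of edges joining $U_1$ to $B$. Every triangle has an even number of edges in $F$, and hence so does every cycle. Now take one edge of $F$ and one edge joining $U_2$ to $B$, and link them by a path in $A$ and a path in $B$. This cycle has exactly one edge in $F$, a contradiction. ■

We next adapt the layering method of Lipton and Tarjan (1979) and Baker (1994) to vertex costs. The cost of a path or set is the sum of the costs of its vertices. It matters that each bag consists of a bounded number of paths, because the position of each path will have to be guessed.

**Lemma 3** *Let $Q$ be a simply connected planar graph with positive integer vertex costs $c$, and let $L$ be a positive integer with $\sum_v c(v)^2\le L^2$. Then $Q$ has a tree decomposition in which every bag is covered by at most seven paths of $Q$, each of cost at most $3L$.*

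PROOF: Fix a root $r$ and a tree of cheapest paths from $r$. Let $h^+(v)$ be the cost of the tree path to $v$, including both ends, and put $h^-(v)=h^+(v)-c(v)$. For adjacent $v,w$ we have $h^-(w)\le h^+(v)$, with equality if $v$ is the parent of $w$.

For each integer $t\ge0$ let
$$Z_t=\{v: h^-(v)\le t<h^+(v)\}.$$
Since $\sum_t c(Z_t)=\sum_v c(v)^2\le L^2$, for each $j\ge0$ there is an integer $t_j\in[jL,(j+1)L)$ with $c(Z_{t_j})\le L$. Put $A_j=\{v:h^-(v)\le t_j\}$. This set contains $r$ and is closed under taking parents, so it is connected. Put also $t_{-1}=-1$ and $A_{-1}=\emptyset$.

*We claim that if $j\ge0$ and $K$ is a component of $Q-A_j$, then $N(K)$ is the vertex set of a path of cost at most $L$.*

A vertex $v\in N(K)$ lies in $A_j$ and has a neighbor $w$ with $t_j<h^-(w)\le h^+(v)$. Thus $N(K)\subseteq Z_{t_j}$, which bounds the cost. The complement of $K$ is connected, so $N(K)$ is connected by Lemma 2.

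If $t_j<c(r)$, then $A_j=\{r\}$ and the claim holds. Otherwise the set $I=\{v:h^+(v)\le t_j\}$ is nonempty, connected and disjoint from $K\cup N(K)$. It contains the parent of every vertex of $N(K)$. If some $v\in N(K)$ had three neighbors in $N(K)$, each of these would be adjacent to $v$, to $I$ and to $K$. This would give a $K_{3,3}$ minor. Hence $N(K)$ induces a path or a cycle, and the claim follows.

We now prove the following by downward induction on $j\ge0$. For every component $K$ of $Q-A_{j-1}$, the subgraph induced by $K\cup N(K)$ has a decomposition of the required kind with $N(K)$ inside one bag. For large $j$ there is no such component, and the case $j=0$ is the lemma.

Let $K_1,\dots,K_a$ be the components of $K\setminus A_j$. They are also components of $Q-A_j$. Contract each $K_i$ to a vertex $z_i$. If $j\ge1$, contract the complement of $K$ to a new root $\rho$; if $j=0$, keep the root $r$. The resulting planar graph has a spanning tree in which the vertices of $K\cap A_j$ keep their parent edges and each $z_i$ is a leaf. The vertices of $K\cap A_j$ on any root path form a path of $Q$ of cost at most
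$$t_j-t_{j-1}+\max_v c(v)\le3L.$$

Apply Fact A. In every bag replace $\rho$ by $N(K)$ and each $z_i$ by $N(K_i)$. A bag is now covered by $N(K)$, three paths in $K\cap A_j$, and three of the sets $N(K_i)$. By the claim, these are at most seven paths of cost at most $3L$.

The new bags form a tree decomposition of the subgraph induced by $(K\cap A_j)\cup N(K)$. Indeed, $N(K)$ lies in all bags. A vertex $v\in K\cap A_j$ has been added only to the subtrees of its neighbors $z_i$, and each of those meets the subtree of $v$. Finally, each $N(K_i)$ lies in a bag, and there we attach the decomposition of $K_i\cup N(K_i)$ given by induction. ■

**Lemma 4** *Let $W$ be a set of at most $b$ vertices of $\Gamma$, let $s\ge1$ be an integer, and put $L=\lceil\sqrt{n+19sb}\,\rceil$. Then $\Gamma$ has a tree decomposition in which every bag is covered by at most seven connected sets $Y$, each satisfying*

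$$|Y|\le57L\quad\text{and}\quad Y\setminus W\text{ has at most }1+3L/s\text{ components}.\tag{2}$$

PROOF: Call a component of $W$ with fewer than $s$ vertices an *island*. We divide every other component of $W$ into connected *chunks* of between $s$ and $19s$ vertices. To do this, take a rooted spanning tree of the component. Repeatedly remove a lowest vertex that has at least $s$ remaining descendants, itself included, together with those descendants. Each removed set has at most $1+18(s-1)$ vertices. When fewer than $s$ vertices remain, add them to the last set removed.

The islands, the chunks and the single vertices outside $W$ partition $\Gamma$ into connected parts. Contract the parts to obtain a simply connected planar graph $Q$, and let the cost of a part be its size. The squared costs sum to at most $n+19sb\le L^2$.

Apply Lemma 3 *separately to each block of $Q$*. Join the resulting decompositions at the cut vertices, and expand every part. This gives a tree decomposition of $\Gamma$. It remains to cover the parts on a path $P$ of cost at most $3L$, lying in one block $B$, by a connected set satisfying (2).

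Consider an island $x$ on $P$, and let $N_B(x)$ be its set of neighbors in $B$. An island is a whole component of $W$, so these neighbors are single vertices outside $W$. There are at most $18c(x)$ of them. As $B$ is a block, $B-x$ is connected or empty. By Lemma 2, $N_B(x)$ is therefore connected or empty. Thus $P$ can pass around the island without entering $W$.

Let $Y$ be the union of the parts on $P$ and the sets $N_B(x)$ for the islands $x$ on $P$. It is connected and has at most $19\cdot3L$ vertices. The path $P$ contains at most $3L/s$ chunks, and deleting them leaves at most $1+3L/s$ subpaths. On each subpath no two islands are consecutive, and the path neighbors of an island $x$ lie in $N_B(x)$. So the single vertices of the subpath, together with the sets $N_B(x)$ of its islands, form a connected or empty set outside $W$. The union of these sets is $Y\setminus W$. ■

## 3.3 Minimization over unknown separators

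The decomposition in Lemma 4 depends on the blanks of the assignment we are looking for. It is enough, however, to have a list that includes its bags with their states. The following dynamic program is of the kind used by Arnborg *et al.* (1987) and Fomin and Villanger (2010).

Let $\mathcal F$ be a family of consistent partial assignments, closed under restriction. Say that $\mathcal F$ *supports* a complete consistent assignment $x$ if $\Gamma$ has a tree decomposition in which the restriction of $x$ to every bag belongs to $\mathcal F$.

**Lemma 5** *If $\mathcal F$ supports an assignment of finite cost, then in time polynomial in $n$ and $|\mathcal F|$ one can find a complete consistent assignment that costs no more than any supported assignment.*

PROOF: A subproblem is a pair $(K,y)$, where $K$ is a nonempty connected set and $y\in\mathcal F$ has domain $N(K)$. Since $K$ is a component of $\Gamma-N(K)$, there are at most $n|\mathcal F|$ subproblems. In order of increasing $|K|$, compute

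$$\operatorname{val}(K,y)=\min_z\Big(\operatorname{cost}(z|_{K\cap Z})+\sum_{K'}\operatorname{val}\big(K',z|_{N(K')}\big)\Big).\tag{3}$$

Here $z\in\mathcal F$ ranges over the extensions of $y$ whose domain $Z$ satisfies $N(K)\subsetneq Z\subseteq K\cup N(K)$. The sum is over the components $K'$ of $K\setminus Z$. An empty minimum is $+\infty$.

Every edge meeting $K$ either lies in $Z$ or meets exactly one $K'$. By induction, a finite value is thus the cost on $K$ of a consistent extension of $y$, which can be recovered from the minimizing choices. We return the assignment for the subproblem in which $K$ is the whole vertex set.

Now let $x$ be supported. Fix its decomposition and add an empty bag. We show by induction on $|K|$ that
$$\operatorname{val}(K,x|_{N(K)})\le\operatorname{cost}(x|_K)$$
whenever $K$ is a component of $\Gamma-B$ for some bag $B$.

The bags meeting $K$ form a subtree. Let $B'$ be its bag nearest to $B$. Each vertex of $N(K)$ lies in $B$ and in a bag meeting $K$, so it lies in $B'$. Hence the restriction of $x$ to $Z=B'\cap(K\cup N(K))$ is a valid choice of $z$ in (3). The components of $K\setminus Z$ are components of $\Gamma-B'$, and the induction hypothesis applies to them. This proves the inequality. Taking $B$ to be the empty bag proves the lemma. ■

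Say that a configuration is *$d$-optimal* if its energy is at most that of every configuration with at most $d$ discontinuities. It may itself have more than $d$ discontinuities.

**Lemma 6** *For a mesh with $\tau$-truncated interactions, put $\mu=\log(2\tau)$. Given $d$, a $d$-optimal configuration can be found in time*
$$2^{O\left(\sqrt{\mu^2m+\mu d\log k}\right)}(mk)^{O(1)}.$$

PROOF: Put $b=\min(3d,n)$ and $s=\lceil(\log k)/\mu\rceil$, and define $L$ as in Lemma 4. A *patch* is a consistent assignment on a connected set of at most $57L$ vertices, whose ordinary vertices form at most $1+3L/s$ components.

We list the patches as follows. The underlying set is the vertex set of a walk with at most $114L$ steps, which gives $n2^{O(L)}$ choices. There are $2^{O(L)}$ choices for the blanks. In each component of ordinary vertices, we choose the state of one vertex and then proceed along a spanning tree. By Lemma 1(c), the total number of choices is at most
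$$n\,2^{O(L)}\,k^{1+3L/s}\,\tau^{O(L)}\le nk\,2^{O(\mu L)},$$
where we used $k^{1/s}\le2^\mu$.

Let $\mathcal F$ consist of all restrictions of consistent unions of at most seven patches. It can be listed in time $2^{O(\mu L)}(nk)^{O(1)}$. Lemma 4, with $W$ the set of blanks, shows that $\mathcal F$ supports every complete consistent assignment with at most $b$ blanks.

By Lemma 1(a) and (b), the pixel labels returned by Lemma 5 are $d$-optimal. If the dynamic program returns $+\infty$, then all configurations with at most $d$ discontinuities have infinite energy, and any output will do. Finally, $s\le1+(\log k)/\mu$ and $b\le n$ give
$$\mu^2L^2=O(\mu^2n+\mu^2sb)=O(\mu^2m+\mu d\log k).\qquad ■$$

## 3.4 Removing the image size from the exponent

Now let $G$ be a rectangular four-neighbor grid with Potts interactions. Fix an integer $d\ge1$ and put
$$\ell=\big\lceil\sqrt{d\log k}\,\big\rceil.$$
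On a rectangle with both sides at most $\ell$, Lemma 6 has exponent $O(\ell)$. We divide larger rectangles by straight lines, as in the dynamic programs of Arora (1998) and Mitchell (1999). No approximation is needed here, because a long rectangle always has a line with few discontinuities.

A *segment* is a set of consecutive pixels in a row or a column. A labeling of a segment with $z$ pixels is *sparse* if it has at most $d/\max(z,\ell)$ discontinuities. Its restriction to a subsegment is again sparse.

**Lemma 7** *A segment has at most $k\,2^{\ell}e^{2\sqrt d}$ sparse labelings.*

PROOF: Put $w=\max(z,\ell)$. A sparse labeling is determined by the positions of its $j\le d/w$ discontinuities and by $j+1$ labels. The labels can be chosen in at most $k^{1+d/\ell}\le k2^\ell$ ways. For $j\ge1$ we have $w\le d/j$, and so
$$\binom wj\le\frac{d^j}{j^j\,j!}\le\Big(\frac{(\sqrt d)^{\,j}}{j!}\Big)^2.$$
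The final bound also holds for $j=0$, and its sum over all $j$ is at most $e^{2\sqrt d}$. ■

**Theorem 1** *Consider the generalized Potts model with nonnegative coefficients and arbitrary data terms on a rectangular four-neighbor grid. Given $d\ge1$, a $d$-optimal configuration can be computed deterministically in time*
$$2^{O(\sqrt{d\log k})}(mk)^{O(1)}.$$
*If some MAP estimate has at most $d$ discontinuities, the output is a MAP estimate.*

PROOF: For a rectangle $R$ of pixels, $N(R)$ consists of at most four segments, one along each side. A subproblem is a rectangle $R$ together with a sparse labeling of each of these segments. The cost of a labeling of $R$ consists of the data terms in $R$ and all interactions with at least one end in $R$. By Lemma 7 there are $2^{O(\ell)}(mk)^{O(1)}$ subproblems. We compute a labeling for each, in order of increasing area.

If both sides of $R$ are at most $\ell$, we absorb the interactions with $N(R)$ into the data terms and apply Lemma 6. Here $\mu=1$ and there are at most $\ell^2$ pixels, so this takes time $2^{O(\ell)}(mk)^{O(1)}$.

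Otherwise we try every row and every column of $R$, with every sparse labeling of it. Removing that line leaves at most two rectangles. Each segment bordering them is either the line itself or part of a segment bordering $R$, so both are subproblems. We combine their labelings with that of the line and keep the cheapest result. The total time is as claimed.

Let $f$ have at most $d$ discontinuities. We claim that in every subproblem whose border labels agree with $f$, the computed labeling costs no more than $f|_R$. For small rectangles this is Lemma 6. Otherwise let $w>\ell$ be the length of the longer side. Then $R$ consists of $w$ parallel lines with at most $w$ pixels each. One of these lines contains at most $d/w$ discontinuities of $f$, so $f$ is sparse on it. The algorithm tries this line with the labels of $f$, and the claim follows by induction. Applying the claim to the whole image proves the theorem. ■

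For example, if the boundaries in a MAP estimate have total length $O(\sqrt m)$, the exponent is $O(m^{1/4}\sqrt{\log k})$. The running time is polynomial when $d=O(\log^2(mk)/\log k)$. The algorithm does not certify that a given $d$ was large enough, but $d=2m$ always is.

# 4 Truncated site interactions

We now allow any planar neighborhood system and any $\tau$-truncated interactions. Besides the Potts model, these include the truncated linear and quadratic interactions
$$u_{\{p,q\}}\min(|f_p-f_q|,T)\qquad\text{and}\qquad u_{\{p,q\}}\min(|f_p-f_q|,T)^2$$
on integer labels, where $u_{\{p,q\}}\ge0$ and $T$ is a positive integer. For both we can take $\tau=\min(2T-1,k)$.

**Theorem 2** *If the neighborhood graph is planar and the interactions are $\tau$-truncated, a MAP estimate can be computed deterministically in time*
$$2^{O\left(\sqrt{m\,\log k\,\log(2\tau)}\right)}(mk)^{O(1)}.$$
*For the generalized Potts model with nonnegative coefficients, this is $2^{O(\sqrt{m\log k})}(mk)^{O(1)}$.*

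PROOF: We may assume $m\ge4$. We turn the neighborhood graph into a mesh using two kinds of auxiliary edges, both of which are 1-truncated. A *null* edge has $V_e=\theta_e=0$ and $X_e=\emptyset$. An *equality* edge is a Potts edge with $\theta_e=+\infty$.

First add null edges until the graph is maximal planar, and hence 3-connected. Next replace each pixel of degree $a$ by a cycle of $a$ copies joined by equality edges. Each copy inherits one of the incident edges, in their cyclic order. One copy inherits the data term, and the others have data term zero. This operation cuts off the corners of a convex polyhedron, so it produces a 3-connected cubic plane graph. That graph has at most $6m$ vertices.

Finally, triangulate every face by a zigzag of null edges, which adds at most two edges at each vertex of the face. No parallel edges arise, because the faces of a 3-connected plane graph are induced cycles and any two share at most a vertex or an edge. The result is a mesh, with degrees at most $3+3\cdot2=9$.

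Configurations of finite energy on the mesh correspond to those of the original problem, with the same energy. Apply Lemma 6 with $d=O(m)$ equal to the number of edges. Since $\mu=\log(2\tau)\le2\log k$, the exponent is $O(\sqrt{m\mu\log k})$. ■

# 5 Lower bounds

Let $\nu$ denote the number of variables plus the number of clauses of a 3-CNF formula. By the sparsification lemma of Impagliazzo *et al.* (2001), ETH implies that satisfiability cannot be decided in time $2^{o(\nu)}$.

## 5.1 A grid of constraints

We start from a form of the grid tiling problem of Marx (2007). Fix an integer $s$ with $3\le s\le\nu$, and put $t=\lceil\nu/\lfloor s/3\rfloor\rceil=O(\nu/s)$. Divide the variables into $t$ groups of at most $s$, and the clauses into $t$ groups of at most $\lfloor s/3\rfloor$.

For $1\le i,j\le t$, interpret a pair $(x,y)\in\{0,1\}^s\times\{0,1\}^s$ as follows. The string $x$ assigns values to variable group $i$, and $y$ assigns values to the variables occurring in clause group $j$. Unused bits are ignored. Let $S_{ij}$ be the set of pairs in which $y$ satisfies clause group $j$ and agrees with $x$ on the shared variables.

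The formula is satisfiable if and only if we can choose a pair from each $S_{ij}$ so that cells $(i,j)$ and $(i,j+1)$ always have the same $x$, and cells $(i,j)$ and $(i+1,j)$ always have the same $y$. We assume that no $S_{ij}$ is empty, since otherwise the formula is unsatisfiable.

## 5.2 The homogeneous Potts model

We give each pixel a list of permitted labels, with data term zero on the list and $+\infty$ elsewhere. A finite penalty of $2m+1$ would serve equally well. Every discontinuity costs 1.

**Lemma 8** *In time $2^{O(s)}\nu^{O(1)}$ one can construct such an instance on a square image with $O(\nu^2/s)$ pixels and $2^{2s+1}+1$ labels, together with a target value. The minimum energy equals the target if and only if the formula is satisfiable. The instance can be padded to any larger square.*

PROOF: The labels are a background label $\bot$ and all triples $(\pi,x,y)$ with $\pi\in\{0,1\}$ and $x,y\in\{0,1\}^s$. We first lay out the instance in a strip.

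Cell $(i,j)$ is represented by a *bar* of pixels in row $2(i+j)$, running from column $4s(j-i)$ to column $4s(j-i+2)-2$. Its pixels permit the labels $(\pi,x,y)$ with $\pi\equiv i+j\pmod2$ and $(x,y)\in S_{ij}$. Different bars are not adjacent.

The bars of two neighboring cells are two rows apart and share $4s-1$ columns. In the row between them, place a *test* pixel in each of the $2s$ shared columns of even index. Index these tests by the pairs $(h,\beta)\in\{1,\dots,s\}\times\{0,1\}$. If the two cells must agree on $x$, test $(h,\beta)$ has the list
$$\{(0,x,y):x_h=\beta\}\ \cup\ \{(1,x,y):x_h\ne\beta\}.$$
If they must agree on $y$, use $y_h$ in place of $x_h$. All other pixels are background and permit only $\bot$. We include a border of background pixels around the strip.

Every permitted configuration has the same number $A$ of discontinuities at background pixels. The two bar neighbors of a test have different values of $\pi$, so each test contributes at least one further discontinuity. Let the target be $A$ plus the number of tests. It is attained exactly when every bar is constant and every test copies the label of one of its two bars.

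Consider two neighboring constant bars that must agree on $x$, with strings $x^0$ and $x^1$ indexed by their values of $\pi$. Test $(h,\beta)$ can copy one of them if and only if $x^0_h=\beta$ or $x^1_h\ne\beta$. This holds for both values of $\beta$ exactly when $x^0_h=x^1_h$. The same applies to $y$. Thus the target is attainable if and only if the formula is satisfiable.

The strip has $O(t)$ rows and $O(ts)$ columns. To make it square, cut it into $\lceil\sqrt s\,\rceil$ sections of equal width, adding background columns if needed. Stack the sections, rotating every second one by a half turn. Join each row to its continuation in the next section by a U-shaped track of pixels. These tracks are nested in margins of width $O(t)$. A track joining two pixels of the same bar becomes part of that bar, and all other new pixels are background.

Bars occupy only even rows of the strip. They therefore remain connected and mutually nonadjacent, and each test keeps exactly its two bar neighbors. The preceding argument still applies, with $A$ recomputed. The picture now fits in a square of side $O(t\sqrt s)$, which has $O(\nu^2/s)$ pixels. Further padding uses background. ■

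**Theorem 3** *Let $\kappa(m)\ge8$ be a nondecreasing integer function, computable in time polynomial in $m$, with $\kappa(2m)\le3\kappa(m)$ and $\kappa(m)=o(m)$. Unless ETH fails, no algorithm computes a MAP estimate of the homogeneous Potts model with arbitrary data terms, on square four-neighbor grids with $k=2^{\kappa(m)}$ labels, in time*
$$2^{o(\sqrt{m\log k})}(mk)^{O(1)}.$$
*Consequently, under ETH the exponent in Theorem 1 cannot be replaced by $o(\sqrt{d\log k})$.*

PROOF: Given a formula of large size $\nu$, let $m$ be the least perfect square with $m\kappa(m)\ge C\nu^2$, where $C$ is a large constant. The previous square is at least $m/4$, so $m\kappa(m)\le36C\nu^2$. Since $\kappa(m)=o(m)$, it follows that $\kappa(m)=o(\nu)$.

Take $s=\lfloor\kappa(m)/2\rfloor-1$. Then $3\le s\le\nu$ and $s=\Theta(\kappa(m))$. For large enough $C$, the instance of Lemma 8 has at most $m$ pixels and at most $k$ labels. Pad it with background pixels and unused labels. The construction and the supposed algorithm both take time $2^{o(\nu)}$, contradicting ETH. For the last statement take $d=2m$. ■

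The theorem covers $k=256$, polynomially many labels, and label sets as large as $2^{\lceil m^{0.99}\rceil}$.

## 5.3 Truncated interactions

The factor $\log(2\tau)$ in Theorem 2 is also necessary for the class of all $\tau$-truncated interactions. Fix an integer $a$ with $1\le a\le s$, and use the $k=4^s$ labels $(x,y)$. Represent cell $(i,j)$ by one pixel with list $S_{ij}$.

Join two cells that must agree on $x$ by a path of $\lceil s/a\rceil$ edges, whose inner pixels permit all labels. Divide the bits of $y$ into that many groups of at most $a$. The $h$-th edge costs 0 if its two labels agree outside the $h$-th group, and costs 1 otherwise. The path can be labeled at cost zero exactly when its ends have the same $x$. Join cells that must agree on $y$ in the symmetric way.

The instance is planar and $2^a$-truncated, and it has $m=O(t^2s/a)$ pixels. Its minimum energy is zero if and only if the formula is satisfiable. Moreover,
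$$\sqrt{m\,\log k\,\log(2\tau)}=O(ts)=O(\nu).$$
Hence, for any efficiently computable choice of $s=o(\nu)$ and $a$, ETH rules out the exponent $o(\sqrt{m\log k\log(2\tau)})$ on these instances. This argument does not settle the dependence on $T$ for the truncated linear and quadratic priors themselves.
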